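# The random projection method without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution which is determined by its moments is also determined by one randomly chosen one-dimensional projection. In finite dimension the moment hypothesis cannot be dropped, and it has kept heavy-tailed models outside the scope of the method. It is shown that functional data behave differently. There is a single law for the random direction under which one projection determines, among all processes, every Lévy process and every continuous local martingale with absolutely continuous quadratic variation. A similar result holds for every non-degenerate elliptical distribution on an infinite-dimensional Hilbert space. Nothing is assumed about the tails or about the alternative.

The direction has to be rough. For Gaussian directions, Student processes and alternatives with bounded likelihood ratio, the exact amount of roughness is found.

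*Key words:* Random projections, Cramér-Wold theorem, heavy tails, elliptical distributions, Lévy processes, stochastic volatility, goodness of fit.

## 1 Introduction

The random projection method replaces a hypothesis on a functional variable by a hypothesis on a single real variable. Given distributions $P,Q$ on a separable Hilbert space $\mathbb H$, let $P_h$ be the law of $\langle X,h\rangle$ when $X$ has law $P$, and put
$$\mathbb E(P,Q)=\{h:P_h=Q_h\}.$$
The method rests on the following result of [4], quoted in the form used by Cuesta-Albertos, del Barrio, Fraiman and Matrán [3].

**Theorem 1.1 (Cuesta-Albertos, Fraiman and Ransford)** *Let $\mu$ be a non-degenerate Gaussian law on $\mathbb H$. If $P$ is determined by its moments and $\mu[\mathbb E(P,Q)]>0$, then $Q=P$.*

Its value for goodness of fit is that $Q$ is arbitrary. In [3] it is extended to a class of non-Gaussian directions, called dissipative, and to families of distributions, and it is applied to the Black-Scholes model.

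The hypothesis on $P$ excludes stable processes, Student processes and any volatility model with power tails. In finite dimension this is unavoidable (see [1,4]). For instance, one can add to a bivariate Student density a small Schwartz function whose Fourier transform is supported in a thin cone, and no projection outside the cone changes. Later versions of Theorem 1.1 keep a moment condition [2,6]. The results known to us which avoid it either concern discrete laws [5] or assume that both laws are elliptical, or finite mixtures of a given kind [8,9].

We show that in infinite dimension the hypothesis can be removed for the main heavy-tailed models, with $Q$ still arbitrary.

**Theorem 1.2** *There is a random series of step functions $h=\sum_n2^{-n}h_n$, almost surely convergent in $L^2[0,1]$, with the following property. Let $X$ be either*

(i) *a Lévy process, or*

(ii) *a process $X_t=\int_0^tb_u\,du+M_t$, where $M$ is a continuous local martingale with $M_0=0$ and $[M]_t=\int_0^t\sigma_u^2\,du$, and $b$ is progressively measurable with $|b_t|\le C(1+\sigma_t^2+\sup_{u\le t}|X_u|)$ for some constant $C$.*

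*Let $Y$ be any càdlàg process with $Y_0=0$. If, with positive probability over $h$, the variables $\int_0^1h\,dX$ and $\int_0^1h\,dY$ have the same law, then $X$ and $Y$ have the same law.*

The integrals are computed term by term, and they are given the value $+\infty$ if the series does not converge. Case (ii) includes the log-price of any continuous stochastic volatility model with drift $r-\sigma_t^2/2$, whatever the law of the volatility and its dependence on the driving noise.

Theorem 1.2 follows from a general principle, Theorem 2.5: *it is enough that the law be determined by its moments conditionally on its quadratic variation.* Two themes of [3] lead to it. One is the question, left open there, of what can be gained from non-Gaussian directions. The other is the theorem of Diaconis and Freedman [7] that most projections are nearly Gaussian, which [3] contrasts with Theorem 1.1. Here that effect is the tool. A long block of random coefficients with variance $s$ contributes a Gaussian factor, analytic in $s$, to the characteristic function. If $s$ is itself random, one may hope to continue the equality of projections to large $s$, where this factor suppresses the tails.

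The difficulty is that $s$ can be read from the direction, so it cannot be varied on its own inside an arbitrary set of positive measure. Lemma 2.4 overcomes this. It uses the fact that $m$ linear measurements reveal $s$ only to within $m^{-1/2}$, whereas, together with $s$, they predict the characteristic function with an error of smaller order. Its ingredients are Maurey's sampling argument [13], a reduction of variance in the spirit of Makovoz [12], and a saturation step like those in regularity lemmas [11]. The derivative in $s$ is a form of Lévy's infinite-dimensional Laplacian [10].

Section 2 contains the general theorem. Section 3 applies it to stochastic processes, elliptical laws and composite hypotheses. Section 4 shows that the directions of [3,4] cannot give these results, and finds a sharp threshold for Gaussian directions. Section 5 states the consequence for tests. The proof of Lemma 2.4 is independent of the rest and is given in the Appendix.

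We write $\mathcal L(X)$ for the law of $X$ and $X=_dY$ for equality of laws. On $\mathbb R^k$, $x\cdot y$ and $|x|$ are the Euclidean product and norm, and $\Pi_W$ is the orthogonal projection on the subspace $W$. Constants $C$ may change from line to line.

## 2 Determination of a distribution

We describe an observation by a sequence of blocks of linear measurements. Fix positive integers $k_1,k_2,\dots$, let $\mathbb X=\prod_n\mathbb R^{k_n}$, and for $x=(x_n)\in\mathbb X$ put $\|x\|^2=\sum_n4^{-n}|x_n|^2$.

The random direction is $\eta=(\eta_n)$, where
$$\eta_n=\sqrt{s_n}\,g_n .$$
Here $s_n$ is uniform on $[1,2]$, $g_n$ is standard Gaussian in $\mathbb R^{k_n}$, and all these variables are independent. From now on $\mu$ denotes the law of $\eta$. The projection of $x$ is
$$\langle x,\eta\rangle=\sum_n2^{-n}\,x_n\cdot\eta_n ,$$
with value $+\infty$ if the series does not converge. This defines $P_\eta$ and $\mathbb E(P,Q)$ for all laws on $\mathbb X$.

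Given $(s_n)$, the terms are independent centered Gaussian variables. So the series converges with probability one if $\|x\|<\infty$, and with probability zero otherwise. By Fubini's theorem,
$$Q_\eta\{+\infty\}=Q\{\|x\|=\infty\}\quad\text{for $\mu$-a.e. }\eta. \tag{1}$$

**Definition 2.1** *We write $P\in DM$ if $\int\|x\|^r\,dP<\infty$ for all $r$ and no other law on $\mathbb X$ has the same mixed moments of the coordinates as $P$.*

The second requirement holds if every coordinate has finite exponential moments. The next lemma adapts the argument of [3,4] to our setting.

**Lemma 2.2** *If $P\in DM$ and $\mu[\mathbb E(P,Q)]>0$, then $Q=P$.*

PROOF.- We have $\iint|\langle x,\eta\rangle|^r\,dP\,d\mu\le C_r\int\|x\|^rdP$. After removing a null set from $\mathbb E(P,Q)$, the law $P_\eta=Q_\eta$ therefore has finite moments of all orders for each $\eta$ in this set.

Fix $n$ and let $x'=(2^{-j}x_j)_{j\le n}\in\mathbb R^d$. There is a value of $(\eta_j)_{j>n}$ for which the section $A\subset\mathbb R^d$ of $\mathbb E(P,Q)$ has positive Lebesgue measure. For $w\in A$ the projection has the form $w\cdot x'+T(x)$. Since $A-A$ spans $\mathbb R^d$, both $x'$ and $T$ have all moments under $P$ and $Q$. The polynomial
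$$w\mapsto\int(w\cdot x'+T(x))^r\,d(P-Q)$$
vanishes on $A$, hence everywhere. Its terms of degree $r$ show that the moments of order $r$ of $x'$ agree under $P$ and $Q$. As $n$ and $r$ are arbitrary, $Q=P$. $\square$

**Definition 2.3** *A random element $X=(X_n)$ of $\mathbb X$, with $\|X\|<\infty$ a.s., is diffuse with energy $V$ if $V$ is a finite random variable and*

(a) *$|X_n|^2\to V$ in probability;*

(b) *$\Pi_{W_n}X_n\to0$ in probability for every non-random sequence of subspaces $W_n\subset\mathbb R^{k_n}$ with $\dim W_n\le\sqrt{k_n}$.*

The main step concerns one block. By a *system* we mean a probability space $(\mathcal Z,\pi)$ with a measurable map $y:\mathcal Z\to\mathbb R^k$, for some $k$. Let $\zeta=\sqrt s\,g$, where $s$ is uniform on $[1,2]$ and $g$ is an independent standard Gaussian vector in $\mathbb R^k$. For a bounded measurable $a:\mathcal Z\to\mathbb C$ and a subspace $W\subset\mathbb R^k$, put
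$$Fa=\int a(z)\,e^{i\zeta\cdot y(z)}\,\pi(dz),\qquad v_W(z)=\tfrac12|y(z)-\Pi_Wy(z)|^2 .$$
Thus $Fa$ is a function of $\zeta$.

**Lemma 2.4** *For all $t,\varepsilon>0$ there is an integer $m(t,\varepsilon)$ with the following property. Every system has a subspace $W$, of dimension at most $m(t,\varepsilon)$, such that*
$$E\Big[\mathbf 1_{\{Fa=0\}}\,\big|F(ae^{-\lambda v_W})\big|\Big]\le\varepsilon \tag{2}$$
*whenever $|a|\le1$ and $0\le\lambda\le t$.*

The point is that $m(t,\varepsilon)$ depends neither on $k$ nor on the system. Enumerate the non-zero rationals as $u_1,u_2,\dots$ and define
$$t_n=\frac{2n\,4^n}{\min_{j\le n}u_j^2},\qquad K_n=n+1+m(t_n,n^{-2})^2 .$$
These are absolute constants. **We assume from now on that $k_n\ge K_n$ for all $n$.**

**Theorem 2.5** *Let $X$ be diffuse with energy $V$, and let $P=\mathcal L(X)$. Suppose that $\mathcal L(X\mid V=v)\in DM$ for $\mathcal L(V)$-almost every $v$. If $Q$ is any law on $\mathbb X$ and $\mu[\mathbb E(P,Q)]>0$, then $Q=P$.*

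PROOF.- Write $A=\mathbb E(P,Q)$. By (1), $\|x\|<\infty$ also $Q$-a.s. Let $R=(P+Q)/2$ and write $P-Q=2\rho R$, with $|\rho|\le1$.

Fix $n$. Consider the system formed by $\mathbb X\times\{1,\dots,n\}$, the product of $R$ and the uniform law, and the map $y(x,l)=u_l2^{-n}x_n$. Let $W_n$ be the subspace given by Lemma 2.4 for $t=t_n$ and $\varepsilon=n^{-2}$. Then $\dim W_n\le\sqrt{k_n}$. Put
$$V_n(x)=|x_n-\Pi_{W_n}x_n|^2,$$
so that $v_{W_n}(x,l)=\frac12u_l^24^{-n}V_n(x)$.

Fix $j\le n$, condition on all blocks of $\eta$ except the $n$-th, and take $\zeta=\eta_n$ and
$$a(x,l)=\mathbf 1_{\{l=j\}}\,\rho(x)\exp\Big(iu_j\sum_{r\ne n}2^{-r}x_r\cdot\eta_r\Big).$$
Then $Fa=(2n)^{-1}\int e^{iu_j\langle x,\eta\rangle}d(P-Q)$, which vanishes when $\eta\in A$. For $0\le\lambda\le n$ we may apply (2) with parameter $2\lambda4^n/u_j^2\le t_n$. Integrating over the other blocks gives
$$\int_A\Big|\int e^{iu_j\langle x,\eta\rangle-\lambda V_n(x)}\,d(P-Q)(x)\Big|\,\mu(d\eta)\le\frac2n . \tag{3}$$

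We now let $n\to\infty$. Since $X$ is diffuse, $V_n(X)\to V$ in probability. Put $\tilde P=\mathcal L(X,V)$. Let $Y$ have law $Q$. The laws of $(Y,V_n(Y))$ are tight on $\mathbb X\times[0,\infty]$, so a subsequence converges weakly to a law $\tilde Q$ with first marginal $Q$. The first marginals do not depend on $n$, and bounded continuous functions are dense in $L^1(Q)$. Hence the integrals of $f(x)e^{-\lambda v}$ converge along the subsequence for every bounded measurable $f$ and every $\lambda>0$. It follows from (3) that, for $\mu$-a.e. $\eta\in A$,
$$\int e^{iu\langle x,\eta\rangle-\lambda v}\,d\tilde P(x,v)=\int e^{iu\langle x,\eta\rangle-\lambda v}\,d\tilde Q(x,v). \tag{4}$$
This holds first for rational $u\ne0$ and $\lambda>0$, and then for all $u\in\mathbb R$ and $\lambda>0$ by continuity.

Taking $u=0$ shows that $v$ has the same law under $\tilde P$ and $\tilde Q$. In particular it is finite. Then (4) says that $(\langle x,\eta\rangle,v)$ has the same law under both.

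Let $P^v$ and $Q^v$ be the conditional laws of $x$ given $v$. Apply Fubini's theorem to the conditional characteristic functions at rational points. For almost every $v$ we obtain $P^v_\eta=Q^v_\eta$ for $\mu$-a.e. $\eta\in A$. Lemma 2.2 gives $P^v=Q^v$ for almost every $v$. Integrating in $v$ gives $P=Q$. $\square$

**Example 2.6** The hypothesis on the conditional laws cannot be omitted. Let $C_1,C_2$ be independent standard Cauchy variables. Put $X_1=(C_1,C_2,0,\dots,0)$ and $Y_1=(C_1,C_1,0,\dots,0)$. For $n\ge2$ let $X_n=Y_n$ be $N(0,k_n^{-1}I)$ vectors, independent of each other and of $C_1,C_2$. Then $X$ is diffuse with energy $1$. Its projection has the same law as that of $Y$ whenever the first two coordinates of $\eta_1$ have the same sign. So heavy tails which leave no trace in the energy can still be an obstruction. $\square$

## 3 Families of distributions

We now check the hypotheses of Theorem 2.5 in the main examples, and then turn to composite hypotheses.

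### 3.1 Stochastic processes

For a càdlàg path $x$ on $[0,1]$ starting at $0$, take as $n$-th block the vector $\Delta_nx$ of its increments over the intervals $((j-1)/k_n,j/k_n]$. The law of these blocks determines the law of the process. Let $h_n$ be the step function whose values on those intervals are the coordinates of $\eta_n$. Since $E\int h_n^2=3/2$, the series $h=\sum2^{-n}h_n$ converges a.s. in $L^2[0,1]$, and
$$\langle x,\eta\rangle=\sum_n2^{-n}\int_0^1h_n\,dx=\int_0^1h\,dx .$$

PROOF OF THEOREM 1.2.- Put $V=[X]_1$. As $X$ is a semimartingale, $|\Delta_nX|^2\to V$ in probability [14, Chapter II].

Fix $c>0$. We claim that on $\{V\le c\}$ we can write $X=M'+A$, where:

- $M'$ is a martingale starting at $0$, $\sup_t|M'_t|$ has all exponential moments, and $E(M'_t)^2=\int_0^t\phi$ for some $\phi\in L^1[0,1]$;
- $A$ is continuous, and its total variation has all exponential moments on $\{V\le c\}$.

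In case (i) there is no jump larger than $\sqrt c$ in modulus on this event. Removing such jumps leaves a Lévy process with bounded jumps, which is the sum of a martingale as above and a linear function.

In case (ii) let $M'$ be $M$ stopped when $[M]$ first exceeds $c$, and let $A_t=\int_0^tb_u\,du$. Then $\sup|M'|$ has Gaussian tails. By Gronwall's inequality, the total variation of $A$ is at most $Ce^C(1+c+\sup|M'|)$ on $\{V\le c\}$. The claim follows.

Burkholder's inequality gives $\sup_nE|\Delta_nM'|^r<\infty$ for all $r$. Hence $E[\|X\|^r;V\le c]<\infty$. Moreover, each increment of $X$ has all exponential moments on $\{V\le c\}$. Since $c$ is arbitrary, $\|X\|<\infty$ a.s. and almost all conditional laws given $V$ belong to $DM$.

It remains to check condition (b) of Definition 2.3. We have $|\Delta_nA|\to0$ because $A$ is continuous and of finite variation. The increments of $M'$ are orthogonal, so
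$$E|\Pi_{W_n}\Delta_nM'|^2=\int_0^1p_n\phi ,$$
where $p_n$ is the step function formed by the diagonal entries of $\Pi_{W_n}$. Now $0\le p_n\le1$ and $\int p_n=\dim W_n/k_n\to0$, so the integral tends to $0$. Letting $c\to\infty$ shows that $X$ is diffuse, and Theorem 2.5 applies. $\square$

### 3.2 Elliptical distributions

By Schoenberg's theorem [15], infinite-dimensional elliptical laws are scale mixtures of Gaussian laws. Accordingly, let $(e_j)$ be an orthonormal basis of an infinite-dimensional space $\mathbb H$, and consider
$$X=\theta+SZ,\qquad Z=\sum_j\beta_jN_je_j. \tag{5}$$
Here $\theta\in\mathbb H$, $\beta_1\ge\beta_2\ge\dots>0$, $\sum\beta_j^2<\infty$, the $N_j$ are independent standard normal variables, and $S\ge0$ is independent of $Z$.

Split the indices into consecutive sets $B_n$ of sizes $k_n$. Represent $x\in\mathbb H$ by the blocks
$$x_n=k_n^{-1/2}\big(\beta_j^{-1}\langle x-\theta,e_j\rangle\big)_{j\in B_n}.$$
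The resulting random projection does not depend on the law of $S$.

**Theorem 3.1** *Let $P$ be the law of (5), with $S$ arbitrary. If $Q$ is any law on $\mathbb H$ and $\mu[\mathbb E(P,Q)]>0$, then $Q=P$.*

PROOF.- Given $S$, the block $X_n$ has law $N(0,S^2k_n^{-1}I)$. Hence $|X_n|^2\to S^2$ in probability, and
$$E[\,|\Pi_{W_n}X_n|^2\mid S]\le S^2k_n^{-1/2}.$$
So $X$ is diffuse with energy $S^2$. The conditional laws are Gaussian and belong to $DM$. Theorem 2.5 shows that the blocks have the same law under $P$ and $Q$, and they generate the Borel sets of $\mathbb H$. $\square$

Theorem 3.6 of [3] recognizes a Gaussian law from the shape of one projection. Here is a counterpart which includes Student laws with more than two degrees of freedom. We use the direction of Subsection 3.1, and $B$ denotes a Brownian motion independent of $S$.

**Corollary 3.2** *Let $ES^2=1$. Let $Y$ be a centered càdlàg process with covariance $\int_0^{t\wedge u}\phi$, for some unknown $\phi\ge0$ in $L^1[0,1]$. Suppose that, with positive probability, the law of $\int h\,dY$ belongs to the location-scale family of $SN_1$. Then $Y$ has the law of $X_t=S\int_0^t\sqrt\phi\,dB$.*

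PROOF.- Almost surely $\sum2^{-n}(\int h_n^2\phi)^{1/2}<\infty$. For such $h$ the projections of $X$ and $Y$ converge in mean square, are centered, and have the same variance. That of $X$ belongs to the family, whose members are determined by their mean and variance. So the two projections agree with positive probability. The process $X$ is of type (ii) in the filtration generated by $S$ and $B$, and Theorem 1.2 applies. $\square$

### 3.3 Unknown scale and drift

In [3] three projections are used for the Black-Scholes family. Two are enough, and Brownian motion can be replaced by any process of Theorem 1.2.

**Corollary 3.3** *Let $X$ be a non-deterministic process as in Theorem 1.2, and let*
$$\mathcal P=\{\mathcal L((aX_t+\theta t)_{t\in[0,1]}):a>0,\ \theta\in\mathbb R\}.$$
*Let $Y$ be càdlàg, with $Y_0=0$ and $\mathcal L(Y)\notin\mathcal P$. Then for $\mu$-a.e. $\eta$, and for $\mu$-a.e. $\eta'$, no member of $\mathcal P$ has the same projections as $Y$ on both $\eta$ and $\eta'$.*

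PROOF.- If $0<\|x\|<\infty$, then $\langle x,\eta\rangle\ne0$ a.s. Apply this to the path $t\mapsto t$ and to the difference of two independent copies of $X$. It follows that, for almost every $\eta$, $\int h\,dt\ne0$ and the law of $\langle X,\eta\rangle$ is non-degenerate. For such $\eta$, at most one pair $(a,\theta)$ matches the projection of $Y$. The corresponding process is again of type (i) or (ii). By Theorem 1.2, it fails to match for almost every $\eta'$. $\square$

## 4 The choice of the direction

The function $h$ of Theorem 1.2 is very irregular. The next example shows that no random continuous function, Brownian motion included, can replace it.

**Example 4.1** Let $h$ be a random continuous function. There is an interval $I$ with rational endpoints on which, with positive probability, $h$ does not change sign. Let $X$ be a symmetric Cauchy process, and obtain $Y$ by interpolating $X$ linearly over $I$. The contributions of $I$ to the two projections are Cauchy variables with scales $\int_I|h|$ and $|\int_Ih|$, independent of the rest. So the projections agree with positive probability. $\square$

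Gaussian directions can still handle heavy tails if the alternatives are restricted. Let $\xi=(\xi_j)$ be independent standard normal variables, and define the white noise projection $\langle x,\xi\rangle=\sum_j\langle x,e_j\rangle\xi_j$ for $x\in\mathbb H$. A Gaussian direction in $\mathbb H$ with covariance $\Gamma$ amounts to applying this projection to $\Gamma^{1/2}x$.

**Theorem 4.2** *Let $P$ be the law of (5), with $\theta=0$.*

(a) *Suppose that $\sum\beta_j=\infty$, and let $S$ be arbitrary. If $Q\ne P$ has a bounded density with respect to $P$, then $Q_\xi\ne P_\xi$ almost surely.*

(b) *Suppose that $\sum\beta_j<\infty$, and that $S$ has a density $f$ with $f(s)\ge s^{-q}$ for some $q>0$ and all large $s$. Then for each $\delta>0$ there is $Q\ne P$ such that $|dQ/dP-1|\le\delta$ and $Q_\xi=P_\xi$ with probability at least $1-\delta$.*

(c) *For $S$ as in (b) and any $(\beta_j)$, the conclusion of (b) holds if $\xi$ is replaced by any $\mathbb H$-valued random direction $h$ with $\langle h,e_1\rangle\neq0$ a.s.*

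For a Student process, therefore, one white noise projection detects every alternative with bounded likelihood ratio *if and only if* $\sum\beta_j=\infty$. Brownian motion in $L^2[0,1]$ has $\beta_j=1/(\pi(j-\frac12))$ and just meets this condition. Part (c) covers every probability determining measure of [3], since those measures vanish on hyperplanes.

PROOF.- In this proof $x_j=\langle x,e_j\rangle$, and a polynomial is a polynomial in finitely many $x_j$.

(a) Define the finite measure
$$R(dx)=\Big(\int e^{-\|x-y\|_{\mathbb H}^2/2}\,P(dy)\Big)P(dx).$$
We first show that polynomials are dense in $L^2(R)$.

The polynomials $V_n=n^{-1}\sum_{j\le n}x_j^2/\beta_j^2$ converge $P$-a.s. to a function $V$ with $V(X)=S^2$. If $S'$ is an independent copy of $S$, then
$$\int V^r\,dR=E\Big[S^{2r}\prod_j\big(1+(S^2+S'^2)\beta_j^2\big)^{-1/2}\Big]\le\beta_{2r}^{-2r},\qquad r=1,2,\dots \tag{6}$$
By (6) and the Cauchy-Schwarz inequality, polynomials belong to every $L^r(R)$, and $V_n\to V$ in every $L^r(R)$.

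Let a real $\psi\in L^2(R)$ be orthogonal to all polynomials, and let $p$ be a real polynomial. Then $\int V^rp\,\psi\,dR=0$ for all $r\ge0$. Also $\int V^r|p\psi|\,dR\le C\beta_{8r}^{-2r}$ for $r\ge1$, by Hölder's inequality and (6). Carleman's criterion [16] says that a measure on $[0,\infty)$ with moments $m_r$ is determined by them if $\sum m_r^{-1/2r}=\infty$. Since $\sum\beta_{8r}=\infty$, the images under $V$ of $(p\psi)^+R$ and $(p\psi)^-R$ coincide. Thus $\psi\mathbf 1_{\{V\le c\}}$ is orthogonal to all polynomials, for every $c$. The coordinates have all exponential moments on $\{V\le c\}$, so $\psi=0$. This proves density.

For bounded $\psi$ put $G\psi(\xi)=\int\psi(x)e^{i\langle x,\xi\rangle}d(Q-P)$. Since $|Q-P|\le CP$,
$$E|G\psi|^2\le C^2\iint|\psi(x)\psi(y)|\,e^{-\|x-y\|_{\mathbb H}^2/2}\,dP\,dP\le C^2\int|\psi|^2\,dR .$$
So $G$ extends continuously to $L^2(R)$. For a finitely supported sequence $w$ we have $G(e^{iw\cdot x}\psi)(\xi)=G\psi(\xi+w)$ a.s.

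Suppose that $A=\{G1=0\}$ has positive probability. If a polynomial $p$ satisfies $Gp=0$ a.s. on $A$, then $G(t^{-1}(e^{itx_j}-1)p)$ vanishes a.s. on $A\cap(A-te_j)$. As $t\to0$, the probability of this set tends to that of $A$, and the function converges in mean square to $iG(x_jp)$. Hence $G(x_jp)=0$ a.s. on $A$. By induction and density, $G\psi=0$ a.s. on $A$ for each $\psi\in L^2(R)$.

Taking $\psi=e^{iw\cdot x}$ shows that $A$ is invariant, up to null sets, under finitely supported translations. So it has probability one, by Kolmogorov's zero-one law. Multiplying $G1$ by $e^{-iw\cdot\xi}$ and taking expectations now gives
$$\int e^{w\cdot x}e^{-\|x\|_{\mathbb H}^2/2}\,d(Q-P)=0\quad\text{for all finitely supported }w.$$
This forces $Q=P$, a contradiction.

(b) We begin with a function on the plane. It uses the symmetry of odd Lorentz-invariant functions, familiar from the Pauli-Jordan commutator.

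Choose an integer $N\ge1$ with $2N+1\ge q$, a large $b>0$, and a non-zero $\chi\in C_c^\infty(2,3)$. Choose $J\in C_c(b,b+1)$ whose moments of order less than $N$ vanish and whose moment of order $N$ does not. For $\rho\ne0$ put
$$u(t,\rho)=\operatorname{sgn}(\rho)\int\chi(c)J(c\rho^2-t^2)\,dc=\frac{\operatorname{sgn}(\rho)}{\rho^2}\int J(y)\,\chi\Big(\frac{y+t^2}{\rho^2}\Big)dy .$$
This function vanishes unless $3\rho^2\ge b+t^2$. Taylor's formula shows that $|u|\le C|\rho|^{-2N-2}$, so $u$ is integrable. Its leading term shows that $u\not\equiv0$.

Consider a line $t=t_0-m\rho$ with $|m|\le1$. On it $c\rho^2-t^2$ is a strictly convex quadratic in $\rho$, non-positive at $\rho=0$. It is positive on two half-lines, on which $\rho$ has opposite signs, and reflection about its vertex exchanges them. So the integral of $u$ over the line is zero. In other words,
$$\text{the image of }u\,dt\,d\rho\text{ under }(t,\rho)\mapsto t+m\rho\text{ is zero for }|m|\le1. \tag{7}$$

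Now $P$ is the law of $t\beta_1e_1+\rho Z'$, where $Z'=Z-\beta_1N_1e_1$, $t=SN_1$, and $\rho=\pm S$ with an independent fair sign. The pair $(t,\rho)$ is independent of $Z'$ and has density
$$p(t,\rho)=\frac{f(|\rho|)}{2\sqrt{2\pi}\,|\rho|}\,e^{-t^2/2\rho^2}.$$

Take $L$ so large that the event
$$\Big\{\sum\beta_j\xi_j^2\le L,\ |\xi_1|\ge1/L\Big\}$$
has probability at least $1-\delta$, and that $Z'$ lies with positive probability in $D=\{z:\sum z_j^2/\beta_j\le L,\ z_2>0\}$. On that event $|\langle z,\xi\rangle|\le L\le\Lambda\beta_1|\xi_1|$ for all $z\in D$, where $\Lambda=L^2/\beta_1$.

The ratio $u(t/\Lambda,\rho)/p(t,\rho)$, taken as $0$ where the numerator vanishes, is bounded. Multiply the law of $(t,\rho,Z')$ by
$$1+\epsilon\,\mathbf 1_D(z)\,\frac{u(t/\Lambda,\rho)}{p(t,\rho)},$$
and let $Q$ be the resulting law of $t\beta_1e_1+\rho z$. For small $\epsilon>0$, (7) shows that $Q$ is a probability with $|dQ/dP-1|\le\delta$, and that $Q_\xi=P_\xi$ on the event above.

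Finally, the map $(t,\rho,z)\mapsto t\beta_1e_1+\rho z$ is injective on $\{\rho\ne0,\ z\in D\}$ outside a null set. Indeed, $V$ recovers $\rho^2$ and the second coordinate recovers the sign of $\rho$. Hence $Q\ne P$.

(c) Repeat the proof of (b) with $\|h\|_{\mathbb H}^2$ and $\|z\|_{\mathbb H}^2$ in place of the two weighted sums. $\square$

## 5 Goodness-of-fit tests

Let $P$ be any law covered by Theorem 1.2 or Theorem 3.1. Draw $\eta$ once, independently of the sample, and compare the projected observations with $P_\eta$ by the Kolmogorov-Smirnov test. The usual critical values are exact when $P_\eta$ is continuous and conservative otherwise. For each $Q\ne P$ we have $Q_\eta\ne P_\eta$ almost surely. By the Glivenko-Cantelli theorem, the power against $Q$ then tends to one.

This is a statement about consistency for fully observed curves. On a fixed grid the data are finite-dimensional, and the obstruction described in the Introduction returns. The constants $K_n$ come from a compactness argument and we have not estimated them, so no claim is made about power at moderate sample sizes.

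## 6 Appendix: Proof of Lemma 2.4

For a system, a subspace $W$ and $r=0,1,2,\dots$, define
$$f_W^r(z)=v_W(z)^r\exp\big(i\zeta\cdot\Pi_Wy(z)-s\,v_W(z)\big),$$
$$T_W^ra=\int af_W^r\,d\pi,\qquad \kappa(W)=\int e^{-v_W}d\pi .$$
We regard $f_W^r(z)$ as a function of the two variables $\zeta$ and $s$. Then $|f_W^r|\le r!$ and $\partial_sf_W^r=-f_W^{r+1}$. Moreover,
$$T_W^0a=E[Fa\mid s,\Pi_W\zeta].$$
The number $\kappa(W)\in(0,1]$ increases with $W$. We need three estimates.

**Lemma 6.1** *Given $|a|\le1$ and $m\ge1$, there is a subspace $U$ with $\dim U\le m$ such that $E|Fa-T_W^0a|^2\le1/m$ for all $W\supset U$.*

PROOF.- Draw $z_1,\dots,z_m$ independently from $\pi$. On average over this sample, $m^{-1}\sum_la(z_l)e^{i\zeta\cdot y(z_l)}$ approximates $Fa$ with mean square error at most $1/m$. Fix a sample which attains this bound and let $U$ be the span of the $y(z_l)$. For $W\supset U$ the approximation is a function of $\Pi_W\zeta$, and the conditional expectation does at least as well. $\square$

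**Lemma 6.2** *If $U\subset W$, then $\int E|f_W^r-f_U^r|^2\,d\pi\le C_r\,(\kappa(W)-\kappa(U))$.*

PROOF.- Fix $z$. Put $v=v_W(z)$, $w=(\Pi_W-\Pi_U)y(z)$ and $d=|w|^2/2$, so that $v_U(z)=v+d$. For $s\in[1,2]$, the function $v^re^{-sv}$ and its derivative in $v$ are bounded in modulus by $C_re^{-v/2}$. Hence
$$|f_W^r-f_U^r|\le C_re^{-v/2}\big(|e^{i\zeta\cdot w}-1|+\min(1,d)\big).$$
Also $E|e^{i\zeta\cdot w}-1|^2\le4\min(1,d)$ and $\min(1,d)\le2(1-e^{-d})$. Therefore $E|f_W^r-f_U^r|^2\le C_r(e^{-v}-e^{-v-d})$. Now integrate in $z$. $\square$

**Lemma 6.3** *Let $L$ be a subspace of dimension $\ell$. Let $\Phi:L\times[1,2]\to\mathbb C$ be measurable and twice continuously differentiable in $s$, with $|\partial_s^2\Phi|\le K$. Then for $\alpha,\tau>0$,*
$$\Pr\big\{|\Phi(\Pi_L\zeta,s)|\le\tau,\ |\partial_s\Phi(\Pi_L\zeta,s)|\ge\alpha\big\}\le C(K,\alpha)\,\tau\,(1+\sqrt\ell).$$

PROOF.- Fix $w\in L$. Divide $[1,2]$ into at most $1+2K/\alpha$ intervals of length at most $\alpha/(2K)$. Suppose one of them contains a point where $|\partial_s\Phi(w,\cdot)|\ge\alpha$. Then, for some $\omega$ of modulus one, $\operatorname{Re}(\omega\Phi(w,\cdot))$ has derivative at least $\alpha/2$ throughout that interval. The part of the interval where $|\Phi|\le\tau$ thus has length at most $4\tau/\alpha$. So the set of $s$ satisfying both conditions has length at most $C(K,\alpha)\tau$, uniformly in $w$.

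The joint density of $(\Pi_L\zeta,s)$ is $p_s(w)$, the $N(0,sI)$ density on $L$. We have
$$\int|\partial_sp_s|\,dw=\frac{E|\chi_\ell^2-\ell|}{2s}\le\sqrt\ell,$$
and therefore $\int\sup_sp_s(w)\,dw\le1+\sqrt\ell$. Multiplying the two bounds gives the result. $\square$

PROOF OF LEMMA 2.4.- Suppose the lemma fails for some $t$ and $\varepsilon$. Then there is a sequence of systems such that, in the $n$-th, every subspace of dimension at most $n$ violates (2) for some $a$ and $\lambda$. We omit the index of the system from $\pi$, $y$, $F$, $T$ and $\kappa$.

*Step 1: choice of the subspaces.* Let $\theta_n(m)$ be the supremum of $\kappa(W)$ over subspaces of dimension at most $m$ in the $n$-th system. Passing to a subsequence, we may assume that $\theta_n(m)\to\theta(m)$ for every $m$. The numbers $\theta(m)$ increase to some $\theta\le1$.

Choose integers $d_n\to\infty$, with $d_n\le n$, so slowly that $\theta_n(d_n)\to\theta$ and $\theta_n(2d_n)\to\theta$. Then choose $W_n$ with $\dim W_n\le d_n$ and $\kappa(W_n)\to\theta$. It follows that
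$$\kappa(W_n+U_n)\to\theta\qquad\text{whenever }\dim U_n\le d_n. \tag{8}$$
Apply Lemma 6.1 with $m=d_n$, and then Lemma 6.2 to $W_n\subset W_n+U_n$. By (8),
$$E|Fb_n-T_{W_n}^0b_n|^2\to0\qquad\text{for every sequence with }|b_n|\le1. \tag{9}$$

Let $a_n$ and $\lambda_n\in[0,t]$ violate (2) for $W_n$, and put $A_n=\{Fa_n=0\}$. We may assume that $\lambda_n\to\lambda$. Write $T_n^r=T_{W_n}^ra_n$.

*Step 2: all derivatives vanish on $A_n$.* We claim that, for every $r\ge0$,
$$\mathbf 1_{A_n}T_n^r\to0\quad\text{in probability}. \tag{10}$$
For $r=0$ this follows from (9). Assume it for $r$, and fix $\alpha>0$ and $0<\delta<1$. The constants below depend only on $r$ and $\alpha$.

Choose $m\ge1$ with $\theta(m)>\theta-\delta$, and subspaces $U_n$ with $\dim U_n\le m$ and $\kappa(U_n)\to\theta(m)$. Compare both $W_n$ and $U_n$ with $W_n+U_n$, using (8) and Lemma 6.2. For large $n$ this gives
$$\int E|f_{W_n}^q-f_{U_n}^q|^2\,d\pi\le C\delta,\qquad q=r,r+1. \tag{11}$$

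For points $z_1,\dots,z_m$ and $q\ge0$ define
$$\Phi_n^q=T_{U_n}^qa_n+\frac1m\sum_{l=1}^ma_n(z_l)\big(f_{W_n}^q(z_l)-f_{U_n}^q(z_l)\big).$$
If the $z_l$ are drawn independently from $\pi$, the mean of $\Phi_n^q$ over the sample is $T_n^q$. By (11), we can therefore fix the points so that
$$E|\Phi_n^r-T_n^r|^2+E|\Phi_n^{r+1}-T_n^{r+1}|^2\le\frac{C\delta}m . \tag{12}$$

The function $\Phi_n^r$ depends on $\zeta$ only through its projection on
$$L_n=U_n+\operatorname{span}\{\Pi_{W_n}y(z_l):l\le m\},$$
which has dimension at most $2m$. Furthermore $\partial_s\Phi_n^r=-\Phi_n^{r+1}$ and $|\partial_s^2\Phi_n^r|\le3(r+2)!$.

Put $\tau=\delta^{1/4}m^{-1/2}$, which does not depend on $n$. Then
$$
\begin{aligned}
\Pr\big(A_n\cap\{|T_n^{r+1}|>2\alpha\}\big)\le{}&\Pr\big(A_n\cap\{|T_n^r|>\tau\}\big)+\Pr\{|\Phi_n^r-T_n^r|>\tau\}\\
&+\Pr\{|\Phi_n^{r+1}-T_n^{r+1}|>\alpha\}\\
&+\Pr\{|\Phi_n^r|\le2\tau,\ |\Phi_n^{r+1}|\ge\alpha\}.
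\end{aligned}
$$
The first term tends to zero by the induction hypothesis. By (12), the second is at most $C\delta^{1/2}$ and the third at most $C\delta$. By Lemma 6.3, the fourth is at most $C\tau\sqrt m=C\delta^{1/4}$. Letting $n\to\infty$ and then $\delta\to0$ proves (10) for $r+1$.

*Step 3: continuation.* The functions $p(v)e^{-v}$, with $p$ a polynomial, are dense in $C_0[0,\infty)$. Indeed, the Laplace transform of a finite signed measure which annihilates them vanishes to infinite order at $1$, so the measure is zero. Hence there is a polynomial $p(v)=\sum_rp_rv^r$ such that, for all large $n$,
$$\sup_{v\ge0}\,e^{-v}\,|e^{-\lambda_nv}-p(v)|\le\varepsilon/2 .$$
Put $b_n=a_ne^{-\lambda_nv_{W_n}}$. Since $s\ge1$,
$$\Big|T_{W_n}^0b_n-\sum_rp_rT_n^r\Big|\le\varepsilon/2 .$$
As $|T_n^r|\le r!$, the convergence in (10) also holds in mean. Together with (9), this yields
$$\limsup_nE\big[\mathbf 1_{A_n}|Fb_n|\big]\le\varepsilon/2 .$$
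This contradicts the choice of $a_n$ and $\lambda_n$. $\square$
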